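\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gr}{gr}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\textbf{Sharp growth rate guarantees for relaxed portfolio strategies\\[1mm] in markets with many assets}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{4mm}

We study an investor who may trade on average once in $h$ units of time, in a market with continuous prices and any number of assets. Suppose that the growth-optimal portfolio is generated by a concave function, as is the case for constant positive weights, and that it has a long-run excess growth rate $\gamma^*$. Without transaction costs, we prove that an explicit threshold strategy retains at least $h^{-1}\log(1+\gamma^*h)$ of this rate, whatever the dimension and the volatilities. One two-asset market attains this bound for every $h$. A weaker explicit bound covers generated portfolios that are not growth-optimal. Next, suppose that the optimal weights are constant and positive, and that each asset has volatility at most $r$ relative to the optimal portfolio. We show that the symmetric two-asset Black--Scholes market is least favourable among all such markets. This is proved for all $h$ without transaction costs, and with proportional costs $\kappa$ whenever $(3\kappa/4)^{2/3}+r^2h\le 1/32$.
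\vspace{.6cm}

\noindent Key Words: growth rate; trading frequency; impulse control; functionally generated portfolios; least favourable market; transaction costs\\[2mm]
AMS subject classification: 91G10, 93E20, 49N25, 60G44

\section{Introduction}

Under Kelly's criterion \cite{Kelly}, an investor maximizes the long-run growth rate of wealth. In a Black--Scholes market this is achieved by Merton's constant portfolio weights \cite{Merton}, which can only be maintained by trading at every instant. Rogers \cite{Rogers} asked how much is lost by trading on a fixed calendar, and Matsumoto \cite{Mat} considered Poisson trading dates. Christensen and Wittlinger \cite{CW} let the investor choose the dates freely, provided that the number $N_T$ of trades up to time $T$ satisfies
\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\frac1T\,\E N_T\le\frac1h .
\end{equation}
For one bond and one stock with proportional costs, they showed that a constant boundary strategy is optimal for this \emph{relaxed investor}. For Merton ratio $1/2$, volatility $\sigma$ and no costs, they found the growth rate $h^{-1}\log\cosh(\sigma\sqrt h/2)$. Their examples suggest that a few well-timed trades are almost as good as continuous trading. It is natural to ask whether this is a feature of their model or a general fact.

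For several assets, two approaches are available. The first charges a fixed fraction of wealth for each trade and characterizes the optimum by a free boundary problem \cite{MP,Tamura}. It does not give explicit values. The second fixes a market and lets the friction tend to zero \cite{AW,AMS,Fuk,GL,ELM}. The closest result of this kind is due to Ando and Fukasawa \cite{AF}, who find asymptotically efficient rebalancing dates for constant weights. Such limits give no guarantee at a given frequency, and they are not uniform over markets. The estimates of \cite{BM} concern proportional costs with no limit on the number of trades, and their constants depend on the market. Worst-case growth over a class of models, as in \cite{KR}, has been studied with continuous trading.

The aim of this paper is to find the exact worst case of problem \eqref{eq:budget}, at a fixed frequency and in every dimension. In stochastic portfolio theory \cite{Fern}, a portfolio generated by a concave function $\Phi$ of the prices $S$ outgrows the index $\Phi(S)$ at a rate $\gamma^*$, which is the reward for rebalancing. For constant weights, $\gamma^*$ is the growth rate of the portfolio minus the weighted average of the growth rates of the assets. We prove two results.

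\begin{enumerate}[(A)]
\item Suppose that prices are continuous, that the generated portfolio is growth-optimal, and that there are no costs. Then the relaxed investor outgrows the index at a rate of at least
\begin{equation}\label{eq:law}
\frac1h\log(1+\gamma^*h)
\end{equation}
(Theorem \ref{thm:A}). Beyond the existence of the rate $\gamma^*$, we need no Markov property, no bound on volatilities and no bound on the number of assets. The value \eqref{eq:law} is the exact optimum in a two-asset market, and it cannot be improved even among markets with equal optimal weights. It has the form of Shannon's capacity formula, with the trading frequency as bandwidth. The theorem also gives an explicit bound, not claimed to be sharp, with costs and for generated portfolios that are not growth-optimal.
\item Suppose that the growth-optimal weights are constant and positive, and that all volatilities relative to this portfolio are at most $r$. Then the loss of growth never exceeds the loss in the symmetric one-stock market of \cite{CW} with $\sigma=2r$ (Theorem \ref{thm:B}). This holds for every $h$ without costs. With proportional costs $\kappa$ we prove it when $(3\kappa/4)^{2/3}+r^2h\le1/32$.
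\end{enumerate}

Our starting point is the pathwise decomposition of Pal and Wong \cite{PW1,PW2}, which assigns a nonnegative gain to each discrete rebalancing. We trade when this gain reaches a threshold, and the task is to show that this happens often enough. With costs, we obtain the exact bound by a different construction, which uses an auxiliary martingale of portfolio weights.

The article is organized as follows. Section \ref{sec:market} introduces the market. Section \ref{sec:general} defines threshold strategies, proves a Verification Theorem and deduces (A). Section \ref{sec:bounded} proves (B). Section \ref{sec:eff} gives numerical values and a comparison with scheduled trading.

\section{The market}\label{sec:market}

We work on a filtered probability space satisfying the usual conditions. There are $n\ge2$ assets, one of which may be a bond. Their prices $S=(S^1,\dots,S^n)$ are strictly positive continuous semimartingales with $S^i_0=1$. Quadratic variation is denoted by $[\,\cdot\,]$. All wealth processes are positive and start at $1$.

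\subsection{The Merton-investor and generated portfolios}

We assume throughout that there is a self-financing wealth process $X^*$ such that every $S^i/X^*$ is a local martingale. This is the num\'eraire portfolio \cite{KK}. Any frictionless self-financing wealth process divided by $X^*$ is then a local martingale, so $X^*$ is growth-optimal.

Let $\Phi:(0,\infty)^n\to(0,\infty)$ be concave and homogeneous of degree one, with $\Phi(S_0)=1$. Fix a Borel selection $\varphi$ of its supergradients. Then
\begin{equation}\label{eq:tangent}
\varphi(s)\ge0,\qquad \varphi(s)\cdot s=\Phi(s),\qquad \varphi(s)\cdot s'\ge\Phi(s')\quad\text{for all }s,s'.
\end{equation}
By a \emph{portfolio generated by $\Phi$} we mean a frictionless self-financing wealth process of the form
\[
X^\Phi_t=\Phi(S_t)e^{\Gamma_t},
\]
where $\Gamma$ is continuous and nondecreasing. The weights $\varphi_i(S)S^i/\Phi(S)$ produce such a process, see \cite[Theorem 3.1.5]{Fern}, and \cite{KaRu} for nonsmooth $\Phi$. Constant weights $\pi$ correspond to $\Phi(s)=\prod_is_i^{\pi_i}$. If $\Gamma_t/t$ converges almost surely to a constant $\gamma^*$, we call $\gamma^*$ the \emph{excess growth rate}.

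\subsection{The relaxed investor}

A strategy $K$ holds a nonnegative number of shares of each asset. The initial allocation is free. Afterwards the holdings change only at stopping times $\tau_1\le\tau_2\le\dots\nearrow\infty$, in an adapted way, and $N_T$ counts the $j\geq 1$ with $\tau_j\le T$. An amount $a$ taken from one asset buys the amount $e^{-\kappa}a$ of another, where $\kappa\ge0$, and wealth may be discarded. In particular, any target weights can be reached in one trade while keeping at least the fraction $e^{-\kappa}$ of wealth. The model of \cite{CW} with cost rate $\gamma$ is the case $n=2$, $\kappa=\artanh\gamma$, once the stock is quoted at $\sqrt{1-\gamma^2}$ times its price.

Let $\mathcal K_h$ be the set of strategies satisfying \eqref{eq:budget}, and let $X$ denote the wealth of $K$. For a positive benchmark process $I$, put
\[
\gr(K;I)=\liminf_{T\to\infty}\frac1T\,\E\log\frac{X_T}{I_T},\qquad V(h;I)=\sup_{K\in\mathcal K_h}\gr(K;I),
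\]
with undefined expectations read as $-\infty$. Thus $V(h;1)$ is the optimal growth rate studied in \cite{CW}, and $-V(h;X^*)$ is the loss relative to the Merton-investor.

\section{The relaxed investor in a general market}\label{sec:general}

\subsection{Threshold strategies}

Let $I$ be a positive continuous semimartingale with $I_0=1$, and let $p$ be a progressively measurable process of nonnegative weights with sum one. Suppose that for every finite stopping time $\tau$,
\begin{equation}\label{eq:R}
R^\tau_t:=\frac{I_\tau}{I_t}\sum_ip^i_\tau\frac{S^i_t}{S^i_\tau}\ \ge1\qquad\text{for all }t\ge\tau .
\end{equation}
So a portfolio bought with the weights $p_\tau$ and then left alone never falls behind $I$. By \eqref{eq:tangent}, this holds for
\begin{equation}\label{eq:choice}
I=\Phi(S),\qquad p^i=\varphi_i(S)S^i/\Phi(S).
\end{equation}
In that case $\log R^\tau_t$ is the L-divergence of \cite{PW2}.

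The \emph{threshold strategy with level $g>0$} is defined by $\tau_0=0$ and
\[
\alpha_j=\max\{\tau_{j-1},jh\},\qquad \tau_j=\inf\{t\ge\alpha_j:R^{\tau_{j-1}}_t\ge e^g\},\qquad j\ge1 .
\]
At each $\tau_j$ it rebalances to the weights $p_{\tau_j}$. Each completed period multiplies $X/I$ by at least $e^{g-\kappa}$, and the current period multiplies it by at least $1$. Hence, on every path,
\begin{equation}\label{eq:pathwise}
N_t\le\frac th,\qquad \log\frac{X_t}{I_t}\ge(g-\kappa)N_t .
\end{equation}
It remains to find a level $g$, as large as possible, at which the budget of trades is used up.

\subsection{Verification Theorem}

We use the strong law for a continuous local martingale $L$: almost surely,
\begin{equation}\label{eq:slln}
\sup_{s\le t}|L_s|=o([L]_t)+O(1)\qquad\text{as }t\to\infty .
\end{equation}

\begin{theorem}\label{thm:ver}
Let $F\in C^2([1,e^g])$ be nonnegative and strictly increasing. Let $B$ be a continuous adapted process such that, almost surely, its total variation on $[0,t]$ is $O(t)$ and $B_t/t\to\beta>0$. Suppose that for every finite stopping time $\tau$, the finite variation part of $dF(R^\tau)$ is at least $dB$ on $\{R^\tau<e^g\}$. Then the threshold strategy with level $g$ satisfies
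\[
\liminf_{t\to\infty}\frac{N_t}t\ge\min\Big\{\frac1h,\frac{\beta}{F(e^g)}\Big\}\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Write $\bar F=F(e^g)$, and call $[\alpha_j,\tau_j)$ a waiting interval. On it, put $F_t=F(R_t^{\tau_{j-1}})\in[0,\bar F]$. At most $t/h$ waiting intervals begin before time $t$. Joining the martingale parts of $F_t$ over these intervals gives a continuous local martingale $L$, constant elsewhere, with $dF_t\ge dB_t+dL_t$ while waiting.

Since $F_t\ge0$, It\^o's formula gives $d(F_t^2)\ge2F_t\,dB_t+2F_t\,dL_t+d[L]_t$ while waiting. Summing over the waiting intervals, we obtain
\[
[L]_t+2\int_0^tF_s\,dL_s\le\bar F^2\,\frac th+2\bar F\int_0^t|dB_s|=O(t).
\]
By \eqref{eq:slln}, the stochastic integral is $o([L]_t)+O(1)$. Thus $[L]_t=O(t)$, and \eqref{eq:slln} yields
\begin{equation}\label{eq:small}
\sup_{s\le t}|B_s+L_s-\beta s|=o(t).
\end{equation}

Fix $t$ and let $j=N_t+1$. If $t<\alpha_j$, then $t<jh$. Otherwise, let $k\le j$ be the last index with $\alpha_k=kh$, which exists because $\alpha_1=h$. The waiting intervals with indices $k,\dots,j$ are adjacent and cover $[kh,t]$. On each of them $B+L$ increases by at most $\bar F$. By \eqref{eq:small},
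\[
\beta(t-kh)\le(j-k+1)\bar F+o(t).
\]
In both cases, $t\le(N_t+2)\max\{h,\bar F/\beta\}+o(t)$.
\end{proof}

\subsection{The guaranteed growth rate}

\begin{theorem}\label{thm:A}
Let $X^\Phi$ be a generated portfolio with excess growth rate $\gamma^*>0$. Suppose that $t^{-1}\log(X^*_t/X^\Phi_t)\to\delta$ almost surely, for a constant $\delta\in[0,\infty)$. Given $h>0$, let $\chi\ge1$ solve $\chi-1-\log\chi=\delta h$, and put
\[
g=\log\Big(1+\frac{\gamma^*h}{\chi}\Big).
\]
Then the threshold strategy for \eqref{eq:choice} with level $g$ satisfies $N_t\le t/h$ for all $t$, and
\[
\liminf_{t\to\infty}\frac1t\log\frac{X_t}{\Phi(S_t)}\ge\frac{g-\kappa}h\quad\text{almost surely},\qquad \gr(K;\Phi(S))\ge\frac{g-\kappa}{h}.
\]
In particular, if $X^\Phi=X^*$ and $\kappa=0$, then
\begin{equation}\label{eq:A}
V(h;\Phi(S))\ge\frac1h\log(1+\gamma^*h).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:pathwise} and bounded convergence, it suffices to show that $N_t/t\to1/h$ almost surely.

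The process $D=X^\Phi/X^*$ is a positive local martingale. Put $U=\int dD/D$. Since $\log D=U-[U]/2$, the assumption and \eqref{eq:slln} give $[U]_t/(2t)\to\delta$.

Fix $\tau$. For $t\ge\tau$ we have $R^\tau=e^{\Gamma}Z/D$, where $Z=\varphi(S_\tau)\cdot S/X^*$ is a positive local martingale. Writing $R=R^\tau$ and $dY=dZ/Z-dU$, we get
\[
dR/R=d\Gamma+dY-d[Y,U].
\]
For $0<\lambda<1/(e^g-1)$, let
\[
F(R)=-\frac1\lambda\log\big(1-\lambda(R-1)\big).
\]
Then $a:=RF'(R)\ge1$ and $R^2F''(R)=\lambda a^2$. On $\{R<e^g\}$, the finite variation part of $dF(R)$ is therefore
\[
a\,d\Gamma-a\,d[Y,U]+\frac\lambda2a^2\,d[Y]\ \ge\ d\Gamma-\frac1{2\lambda}\,d[U],
\]
because $[\int\lambda a\,dY-U]$ is nondecreasing. So Theorem \ref{thm:ver} applies with $B=\Gamma-[U]/(2\lambda)$ and $\beta=\gamma^*-\delta/\lambda$, provided that $\beta>0$.

If $\delta>0$, take $\lambda=(\chi-1)/(\gamma^*h)$. Then $\lambda(e^g-1)=1-1/\chi$, and
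\[
F(e^g)=\frac{\log\chi}\lambda=\frac{\chi-1-\delta h}{\lambda}=\beta h>0 .
\]
If $\delta=0$, let $\lambda\downarrow0$. Then $\beta=\gamma^*$ and $F(e^g)\to\gamma^*h$. In either case $\liminf N_t/t\ge1/h$.
\end{proof}

\subsection{Explicit examples}\label{sec:examples}

We now show that \eqref{eq:A} is sharp. In this subsection $\kappa=0$ and $g=\log(1+\gamma^*h)$. As in \cite{CW}, upper bounds are obtained by putting a price on each trade. The price is $c_0=g-1+e^{-g}$, so that
\begin{equation}\label{eq:c0}
e^{-g}\gamma^*+\frac{c_0}h=\frac gh .
\end{equation}
Define $k(R)=e^{-g}(R-1)$ for $R\le e^g$ and $k(R)=\log R-c_0$ for $R\ge e^g$. This function is concave, $C^1$ and piecewise $C^2$. For $R\ge1$,
\begin{equation}\label{eq:k}
0\le\log R-k(R)\le c_0,\qquad 0\le Rk'(R)\le1 .
\end{equation}

The first example is a two-asset Atlas model \cite{BFK}. Let $W$ be a Brownian motion and
\begin{equation}\label{eq:atlas}
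S^1=1,\qquad S^2=e^Y,\qquad dY=-\tfrac12\sigma^2\sgn(Y)\,dt+\sigma\,dW,\qquad Y_0=0 .
\end{equation}

\begin{proposition}\label{prop:atlas}
In the market \eqref{eq:atlas}, $X^*$ is generated by $\Phi(s)=\min\{s_1,s_2\}$, with $\gamma^*=\sigma^2/4$. Equality holds in \eqref{eq:A} for every $h>0$.
\end{proposition}

\begin{proof}
The stock has expected return $\sigma^2$ when $Y<0$ and $0$ when $Y>0$. So $X^*$ holds the cheaper asset, and $\log X^*=\int1_{\{Y<0\}}dY$. By Tanaka's formula, $X^*=\Phi(S)e^{\Gamma}$, where $2\Gamma$ is the local time of $Y$ at $0$. Skorokhod's lemma gives $2\Gamma_t=\sup_{s\le t}(\sigma^2s/2-\sigma\tilde W_s)$ with the Brownian motion $\tilde W=\int\sgn(Y)dW$. Hence $\Gamma_t/t\to\sigma^2/4$ almost surely and in $L^1$.

Let $K\in\mathcal K_h$, and let $\nu_t$ be the total number of shares held. Put
\[
R=\frac{X}{\nu\,\Phi(S)}\ge1,\qquad w=\log\nu+k(R)=\log\frac X{\Phi(S)}-\big(\log R-k(R)\big).
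\]
A trade does not increase $X$, so by \eqref{eq:k} it increases $w$ by at most $c_0$. Between trades, $dR/R$ is the sum of $d\Gamma$ and a martingale term with volatility at most $\sigma$. Moreover, $\Gamma$ increases only when $S^1=S^2$, and then $R=1$. Since $k$ is concave and $k'(1)=e^{-g}$, It\^o's formula and \eqref{eq:k} give
\[
\E\log\frac{X_T}{\Phi(S_T)}\le c_0+\E w_T\le c_0+e^{-g}\,\E\Gamma_T+c_0\,\E N_T .
\]
Now \eqref{eq:c0} shows that $\gr(K;\Phi(S))\le g/h$.
\end{proof}

The kink of $\Phi$ in this example is not essential.

\begin{proposition}\label{prop:equal}
Fix $\gamma^*,h>0$. For each $n\ge3$ there is a market in which $X^*$ has the constant weights $1/n$ and $\Gamma_t=\gamma^*t$, and in which, with $\Phi$ the geometric mean,
\[
V(h;\Phi(S))\le\frac1h\log(1+\gamma^*h)+O(n^{-1/2}).
\]
\end{proposition}

\begin{proof}
Let $\varepsilon=n^{-1/2}$ and $\sigma^2=2n^2\gamma^*/(n-1)$. The assets take turns in cyclic order. During the turn of asset $i$, all other prices are constant and
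\[
dS^i/S^i=\frac{\sigma^2}n\,dt+\sigma\,dW .
\]
The turn ends when $\log S^i$ is $\varepsilon$ below its value at the start of the turn. The moving asset has Merton ratio $1/n$, so equal weights give $X^*$, and $\Gamma_t=\frac{\sigma^2}{2n}(1-\frac1n)t=\gamma^*t$.

The process $Y=\sum_i\log S^i$ is a Brownian motion with drift $-\sigma^2(\frac12-\frac1n)<0$. The number of completed rounds of $n$ turns is $J_t=\lfloor-\min_{s\le t}Y_s/(n\varepsilon)\rfloor$. Put $\underline S=e^{-\varepsilon(J+1)}$. Since $Y_T-\min_{s\le T}Y_s$ has bounded mean,
\[
\lim_{T\to\infty}\frac{\varepsilon\,\E J_T}T=\frac{n-2}{n-1}\gamma^*\le\gamma^*,\qquad \E\log\frac{\Phi(S_T)}{\underline S_T}=O(1).
\]
All prices are at least $\underline S$, and they all reach this level at the end of a round.

Given $K\in\mathcal K_h$ with total number of shares $\nu$, put
\[
R=\frac X{\nu\underline S}\ge1,\qquad w=\log\nu+k(R)+\varepsilon\log\frac X{\underline S}\ \ge\ (1+\varepsilon)\log\frac X{\underline S}-c_0 .
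\]
A trade increases $w$ by at most $c_0$. At the end of a round, $R$ jumps from $1$ to $e^\varepsilon$, so $w$ increases by at most $e^{-g}(e^\varepsilon-1)+\varepsilon^2$. At other times, let $p\in[0,1]$ be the weight of the moving asset. By \eqref{eq:k} and concavity, $w$ has bounded volatility and drift at most
\[
\sigma^2\Big(\frac{(1+\varepsilon)p}n-\frac{\varepsilon p^2}2\Big)\le\frac{(1+\varepsilon)^2\gamma^*}{\varepsilon(n-1)} .
\]
Adding the three contributions gives
\[
(1+\varepsilon)\gr(K;\Phi(S))\le\frac{c_0}h+\gamma^*\Big(e^{-g}\,\frac{e^\varepsilon-1}\varepsilon+\varepsilon+\frac{(1+\varepsilon)^2}{\varepsilon(n-1)}\Big).
\]
By \eqref{eq:c0}, the right-hand side is $g/h+O(n^{-1/2})$.
\end{proof}

\section{The relaxed investor under a volatility bound}\label{sec:bounded}

In this section $X^*$ has constant weights $\pi_i>0$. For numbers or vectors $a_1,\dots,a_n$ we write $\av a=\sum_i\pi_ia_i$, and operations inside the brackets are taken asset by asset. We assume that $M^i=S^i/X^*$ satisfies
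\begin{equation}\label{eq:vol}
dM^i=M^i\,\theta_i\cdot dW,\qquad|\theta_i|\le r,
\end{equation}
where $W$ is a Brownian motion of any finite dimension and the $\theta_i$ are progressively measurable. The self-financing condition for $X^*$ gives $\av\theta=0$. Apart from this, the covariances are arbitrary and may depend on the path.

We call the market \emph{symmetric} if $S^i=e^{rW}$ for a group of assets of total weight $1/2$, and $S^i=e^{-rW}$ for the others, with $W$ one-dimensional. Then $X^*_t=e^{r^2t/2}$. For $n=2$ this is, up to the choice of num\'eraire, the Black--Scholes market with Merton ratio $1/2$ and volatility $2r$. Its value will be expressed through
\[
\Psi(\kappa,s)=\max_{x\ge0}\ \log\frac{\cosh(\sqrt{x^2+s}-\kappa/2)}{\cosh(x-\kappa/2)} .
\]
Rescaling time replaces $(r,h)$ by $(1,r^2h)$. We therefore take $r=1$ until Theorem \ref{thm:B}.

\subsection{The symmetric market}

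The upper bound in this subsection is a verification argument of the kind used in \cite{IS,CW}. We give it because its constants are needed later. For $\rho\in(0,1]$, put $\ell(b)=b/\rho-\artanh b$.

\begin{lemma}\label{lem:par}
For $\kappa\ge0$ and $h>0$ there are $\rho\in(0,1)$ and $0\le b_0<b_1<1$ with
\[
\ell(b_0)=\ell(b_1)=\frac\kappa2,\qquad b_1^2-b_0^2=\rho^2h,\qquad 1-\rho\le b_1^2\le\Big(\frac{3\kappa}4\Big)^{2/3}+h .
\]
\end{lemma}

\begin{proof}
On $[0,1)$ the function $\ell$ is strictly concave, starts at $0$ and tends to $-\infty$. It is maximal at $b_*=\sqrt{1-\rho}$, with value
\[
\frac{b_*}{1-b_*^2}-\artanh b_*\ge\frac23b_*^3 .
\]
This value increases from $0$ to $\infty$ as $\rho$ decreases from $1$ to $0$, so it equals $\kappa/2$ for some $\rho_\kappa\in(0,1]$. For $\rho<\rho_\kappa$, the equation $\ell=\kappa/2$ has two roots $b_0<b_*<b_1$ in $[0,1)$, which depend continuously on $\rho$. The ratio $(b_1^2-b_0^2)/\rho^2$ tends to $0$ as $\rho\uparrow\rho_\kappa$ and to $\infty$ as $\rho\downarrow0$. Hence it takes the value $h$. Finally, $\ell$ increases when $\rho$ decreases, so $b_0\le\sqrt{1-\rho_\kappa}\le(3\kappa/4)^{1/3}$.
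\end{proof}

Fix these parameters. Let $x_j=b_j/\rho$ and $l(x)=\log\cosh(x-\kappa/2)$, so that $l'(x_j)=b_j$ and $x_1^2-x_0^2=h$. Put $c=l(x_1)-l(x_0)-\rho h/2$. The inverse function of $l'$ is $\artanh+\kappa/2$, and therefore
\begin{equation}\label{eq:young}
\int_{b_0}^{b_1}\Big(\artanh b+\frac\kappa2\Big)db=x_1b_1-x_0b_0-l(x_1)+l(x_0)=\frac{\rho h}2-c .
\end{equation}

\begin{proposition}\label{prop:sym}
We have $\Psi(\kappa,h)=c+\rho h/2$, and in particular $\Psi(0,h)=\log\cosh\sqrt h$. In the symmetric market, $V(h;X^*)\le-\frac12+\Psi(\kappa,h)/h$.
\end{proposition}

\begin{proof}
Let $f(x)=\rho x^2/2$ for $|x|\le x_1$, and $f(x)=\rho x_1^2/2+l(|x|)-l(x_1)$ otherwise. Then $f$ is even, $C^1$ and piecewise $C^2$. Also $f''\le\rho$, because $l''\le1-b_1^2\le\rho$ beyond $x_1$.

For $|x|\le x_1$, the inequality $f'(x)<l'(x)$ is equivalent to $\ell(\rho x)>\kappa/2$, that is, to $x\in(x_0,x_1)$. For $|x|\ge x_1$ we have $f'\ge l'$. The integral of $l'-f'$ over $(x_0,x_1)$ is $c$. Hence $c>0$ and
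\begin{equation}\label{eq:fl}
(f-l)(x')-(f-l)(x)\le c\qquad\text{for all }x'\le x .
\end{equation}
For $x\ge0$ this gives $l(\sqrt{x^2+h})-l(x)\le c+f(\sqrt{x^2+h})-f(x)\le c+\rho h/2$, with equality at $x_0$. This proves the formula for $\Psi$. If $\kappa=0$, then $x_0=0$.

Now let $K\in\mathcal K_h$ in the symmetric market. Write $Z_\pm=e^{y\pm x}$ for the amounts held in the two groups, divided by $X^*$, and put $w=y+f(x)$. This function extends continuously to positions in a single group, and $w-\log(Z_++Z_-)$ is bounded. Between trades, $dy=-dt/2$ and $dx=dW$. So $w$ has bounded volatility and drift at most $(\rho-1)/2$. For a position in a single group the drift is $-1/2$.

A trade cannot increase either of the quantities
\[
y+l(\pm x)=\log\frac{e^{\mp\kappa/2}Z_++e^{\pm\kappa/2}Z_-}2 .
\]
By \eqref{eq:fl}, a trade that does not raise $x$ increases $w$ by at most $c$. By symmetry, the same holds for every trade. Thus $\E w_T\le w_0+(\rho-1)T/2+c\,\E N_T$, which gives the bound.
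\end{proof}

\subsection{General markets without transaction costs}

We compare a buy-and-hold portfolio with its counterpart in the symmetric market, in the spirit of the mean comparison theorem of \cite{Hajek}.

\begin{proposition}\label{prop:free}
Assume \eqref{eq:vol} with $r=1$, and let $\kappa=0$. Then \eqref{eq:R} holds for $I_t=X^*_te^{-t/2}$ and $p=\pi$. The threshold strategy with level $g=\log\cosh\sqrt h$ satisfies $\gr(K;X^*)\ge-\frac12+g/h$.
\end{proposition}

\begin{proof}
Here $R=R^\tau_t=e^{(t-\tau)/2}\av{M_t/M_\tau}$. Put $\zeta=(M_t/M_\tau)/\av{M_t/M_\tau}$. Since $\av\theta=0$, we have
\[
\av{\log(M_t/M_\tau)}=-\frac12\int_\tau^t\av{|\theta|^2}\,ds\ge-\frac{t-\tau}2 .
\]
Thus $-\log R\le\av{\log\zeta}\le0$, which proves \eqref{eq:R}. Moreover, $dR=\frac12R\,dt+R\,m\cdot dW$, where $m=\av{\zeta\theta}$.

The numbers $m\cdot\theta_i$ lie in $[-|m|,|m|]$ and have mean zero, and $|m|<1$. Concavity of the logarithm gives $\av{\log(1-m\cdot\theta)}\ge\frac12\log(1-|m|^2)$. By Jensen's inequality,
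\[
\log(1-|m|^2)=\log\av{\zeta(1-m\cdot\theta)}\ge-\log R+\tfrac12\log(1-|m|^2).
\]
This says that $R^2|m|^2\le R^2-1$.

The function $F=\arcosh^2$ is smooth on $[1,\infty)$. It is increasing and concave, since $F'(\cosh x)=2x/\sinh x$, and it solves $(R^2-1)F''+RF'=2$. The drift of $F(R)$ is therefore
\[
\tfrac12\big(RF'+R^2|m|^2F''\big)\ge1 .
\]
Apply Theorem \ref{thm:ver} with $B_t=t$ and $F(e^g)=h$, and then use \eqref{eq:pathwise}.
\end{proof}

\subsection{General markets with transaction costs}

With costs, the investor should rebalance only part of the way. We steer the portfolio by auxiliary weights $q_i=\pi_iz_i$, which play a role similar to the weights in a shadow market \cite{KM}. The next lemma turns any such process into a strategy. Its use of relative entropy follows the idea of the decomposition in \cite{PW1}.

\begin{lemma}\label{lem:aux}
Let $\tau_1<\tau_2<\dots\nearrow\infty$ be stopping times. Let $z$ be an adapted c\`adl\`ag process with $z_0=(1,\dots,1)$ and $\av z=1$, such that $z$ and its left limits have positive components. Suppose that $dz_i=v_i\cdot dW$ between the $\tau_j$, with $v_i/z_i$ bounded. Put
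\[
C_T=\frac12\int_0^T\av{z\,|\theta-v/z|^2}\,dt+\frac\kappa2\sum_{\tau_j\le T}\av{|\Delta z_{\tau_j}|}.
\]
Then some strategy that trades only at the $\tau_j$ satisfies $\E\log(X^*_T/X_T)\le1+\E C_T$ for all $T$.
\end{lemma}

\begin{proof}
Let $Z_i$ be the amount held in asset $i$, divided by $X^*$, and start with $Z=\pi$. Suppose that $q=\pi z$ jumps to $q'$ at $\tau_j$. Take a maximal coupling of $q$ and $q'$, that is, a stochastic matrix $P$ with
\[
\sum_iq_iP_{ik}=q'_k,\qquad\sum_{i\ne k}q_iP_{ik}=\tfrac12\av{|\Delta z_{\tau_j}|}.
\]
Move the fraction $P_{ik}$ of the position in asset $i$ to asset $k$. The new positions are $Z'_k=\sum_iZ_iP_{ik}e^{-\kappa1_{\{i\ne k\}}}>0$.

Consider $G=\sum_iq_i\log(q_i/Z_i)$. By the log-sum inequality, its value after the trade is at most
\[
\sum_{i,k}q_iP_{ik}\Big(\log\frac{q_i}{Z_i}+\kappa1_{\{i\ne k\}}\Big)=G+\frac\kappa2\av{|\Delta z_{\tau_j}|}.
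\]
Between trades, put $\sigma_i=v_i/z_i$. By It\^o's formula, the drift of $G$ is
\[
\sum_iq_i\Big(\frac{|\theta_i|^2-|\sigma_i|^2}2+\sigma_i\cdot(\sigma_i-\theta_i)\Big)=\frac12\av{z\,|\theta-v/z|^2}.
\]
The sum $\sum_iZ_i=X/X^*$ is a local martingale between trades and does not increase at trades. So the nonnegative process $G-1+\sum_iZ_i$ is at most $C$ plus a continuous local martingale starting at $0$. Localization and Fatou's lemma give $\E G_T\le1+\E C_T$. Finally, $\log(X^*/X)\le G$ by Jensen's inequality.
\end{proof}

The main step is to choose the volatility $v$. For $0\le H<1$, define
\[
A(H)=\frac{\artanh\sqrt H}{\sqrt H}=\sum_{j\ge0}\frac{H^j}{2j+1},\qquad A_1(H)=2A'(H)=\sum_{j\ge0}\frac{2j+2}{2j+3}H^j .
\]
The series show that
\begin{equation}\label{eq:series}
A\ge1,\qquad A=\frac1{1-H}-HA_1,\qquad(1-H)A_1\le\frac23+\frac H3 .
\end{equation}

\begin{lemma}\label{lem:key}
Let $31/32\le\rho\le1$. Let $z_i>0$ with $\av z=1$, put $u=z-1$, and suppose that $\av{u^2}\le H\le1/32$. Let $\av\theta=0$ and $|\theta_i|\le1$. Define
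\begin{equation}\label{eq:v}
m=\av{z\theta},\qquad\mu=|m|,\qquad\xi=\frac{\rho}{(1+\mu)\sqrt{1-2\mu+H}},\qquad v=\xi\,z(\theta-m).
\end{equation}
Then $\av v=0$, $\av{|v|^2}\le\rho^2$, and
\begin{equation}\label{eq:key}
\av{z\,|\theta-v/z|^2}-A_1(H)\,|\av{uv}|^2\le1-2\rho+\rho^2A(H).
\end{equation}
\end{lemma}

\begin{proof}
Since $m=\av{u\theta}$, we have $\mu\le\sqrt H$, so $\xi$ is well defined. Clearly $\av v=0$.

\emph{Step 1: moment bounds.} Choose a unit vector $e$ with $m=\mu e$, and let $\vartheta=\theta\cdot e$. Then
\[
0\le\av{(u-\mu)^2(1+\vartheta)}=\av{u^2}+\av{u^2\vartheta}-\mu^2 .
\]
It follows that
\[
\omega:=\av{z^2(\vartheta-\mu)}=\mu+\av{u^2\vartheta}-\mu\av{u^2}\ge(1+\mu)(\mu-H).
\]
Using $|\theta_i|\le1$, we also get
\begin{align*}
\av{z^2|\theta-m|^2}&\le(1-\mu^2)\av{z^2}-2\mu\omega\\
&\le(1-\mu^2)(1+H)-2\mu(1+\mu)(\mu-H)=(1+\mu)^2(1-2\mu+H).
\end{align*}
Hence $\av{|v|^2}\le\rho^2$. Since $\av{uv}\cdot e=\av{zv}\cdot e=\xi\omega$, we have $|\av{uv}|\ge\xi(1+\mu)(\mu-H)_+$. Finally, $\theta-v/z=(1-\xi)(\theta-m)+m$ gives
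\[
\av{z\,|\theta-v/z|^2}\le(1-\xi)^2(1-\mu^2)+\mu^2 .
\]
The left-hand side of \eqref{eq:key} is therefore at most $1-2s+s^2Q$, where
\[
s=\xi(1-\mu^2)=\frac\rho{\sqrt{1+\Delta}},\qquad\Delta=\frac{H-\mu^2}{(1-\mu)^2},\qquad Q=\frac1{1-\mu^2}-A_1\frac{(\mu-H)_+^2}{(1-\mu)^2}.
\]

\emph{Step 2: $Q\le A-\eta\Delta$ with $\eta=0.045$.} Expanding the squares gives
\begin{equation}\label{eq:id}
H-\frac{(\mu-H)^2}{(1-\mu)^2}=(1-H)\Delta .
\end{equation}
In particular $0\le\Delta\le H/(1-H)\le1/31$. By \eqref{eq:series},
\[
A-Q=\frac{(1-\mu)\Delta}{(1+\mu)(1-H)}-A_1\Big(H-\frac{(\mu-H)_+^2}{(1-\mu)^2}\Big).
\]
If $\mu\ge H$, we use \eqref{eq:id}, \eqref{eq:series} and $\mu\le\sqrt H$ to obtain
\[
A-Q\ge\Delta\Big(\frac1{(1+\sqrt H)^2}-\frac23-\frac H3\Big)\ge(0.7221-0.6771)\Delta=\eta\Delta .
\]
If $\mu<H$, then $\mu(1+H)\le2H$, which implies $H\le\Delta$. Since $A_1<0.7$, we obtain
\[
A-Q\ge\Delta\Big(\frac1{1+H}-A_1\Big)\ge\eta\Delta .
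\]

\emph{Step 3: conclusion.} It remains to show that $-2s+s^2(A-\eta\Delta)\le-2\rho+\rho^2A$. For $\Delta=0$ this is an equality. For $\Delta>0$, substituting $s=\rho/\sqrt{1+\Delta}$ turns it into
\[
\frac{2\sqrt{1+\Delta}}{1+\sqrt{1+\Delta}}\le\rho\,(A+\eta).
\]
The left-hand side is at most $1+\Delta/4\le1+1/124<1.009$. The right-hand side is at least $\frac{31}{32}\cdot1.045>1.012$.
\end{proof}

\begin{proposition}\label{prop:cost}
Assume \eqref{eq:vol} with $r=1$, and let $(3\kappa/4)^{2/3}+h\le1/32$. Then some $K\in\mathcal K_h$ satisfies $\gr(K;X^*)\ge-\frac12+\Psi(\kappa,h)/h$.
\end{proposition}

\begin{proof}
The parameters of Lemma \ref{lem:par} satisfy $b_1^2\le1/32$ and $\rho\ge31/32$. We construct $z=1+u$ together with a scalar process $a$, starting from $u=0$ and $a=0$. Put $H=\av{u^2}+a_+$, take $v$ from \eqref{eq:v}, and let
\[
dz_i=v_i\cdot dW,\qquad da=\big(\rho^2-\av{|v|^2}\big)\,dt .
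\]
The coefficients are locally Lipschitz in $(z,a)$, uniformly in $\theta$, so there is a unique solution until $H$ reaches $b_1^2$. Up to that time $\av z=1$, the $v_i/z_i$ are bounded and the $z_i$ stay positive. By Lemma \ref{lem:key}, $a$ is nondecreasing. When $H$ reaches $b_1^2$ we trade, replace $(u,a)$ by $(ub_0/b_1,\,ab_0^2/b_1^2)$, and continue. This resets $H$ to $b_0^2$.

The purpose of $a$ is to give $H$ the same drift in every market. Between trades,
\[
dH=\rho^2dt+2\av{uv}\cdot dW .
\]
Each trade lowers $H$ by $\rho^2h$, so $H_T+\rho^2hN_T=\rho^2T+2\int_0^T\av{uv}\cdot dW$. The integrand is bounded. Hence the trades do not accumulate, and $\E N_T\le T/h$.

Let $J(H)=\int_0^{\sqrt H}\artanh b\,db$, so that $J'=A/2$ and $J''=A_1/4$. Between trades, $J(H)$ has drift $\frac12(\rho^2A+A_1|\av{uv}|^2)$. By \eqref{eq:key},
\[
\frac12\,\E\int_0^T\av{z\,|\theta-v/z|^2}\,dt\le\Big(\frac12-\rho\Big)T+J(b_1^2)+\big(J(b_1^2)-J(b_0^2)\big)\E N_T .
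\]
At a trade, $\av{|\Delta z|}=(1-b_0/b_1)\av{|u|}\le b_1-b_0$. Using \eqref{eq:young} and Proposition \ref{prop:sym}, we conclude that
\[
\E C_T\le\Big(\frac12-\rho\Big)T+\Big(\frac{\rho h}2-c\Big)\frac Th+J(b_1^2)=\Big(\frac12-\frac{\Psi(\kappa,h)}h\Big)T+J(b_1^2).
\]
Lemma \ref{lem:aux} now provides the strategy.
\end{proof}

\subsection{The least favourable market}

\begin{theorem}\label{thm:B}
Let $r,h>0$, and suppose that $\kappa=0$ or that $(3\kappa/4)^{2/3}+r^2h\le1/32$. In every market in which $X^*$ has constant positive weights and \eqref{eq:vol} holds,
\[
V(h;X^*)\ge-\frac{r^2}2+\frac{\Psi(\kappa,r^2h)}h .
\]
Equality holds in the symmetric market.
\end{theorem}

\begin{proof}
Rescale time, and combine Propositions \ref{prop:sym}, \ref{prop:free} and \ref{prop:cost}.
\end{proof}

\begin{remark}
The strategies use only $\pi$, $r$, $\kappa$, $h$, the observed prices and, if $\kappa>0$, their current covariances. They need no model for future covariances. If some of the $\pi_i$ add up to $1/2$, a symmetric market with these weights exists. Under the conditions of Theorem \ref{thm:B}, the strategies then minimize the worst-case loss over all markets with the given $\pi$ and $r$. We do not know whether the restriction for $\kappa>0$ is necessary.
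\end{remark}

\begin{remark}
The bound $|\theta_i|\le r$ cannot be weakened to $\av{|\theta|^2}\le r^2$. The markets of Proposition \ref{prop:equal} have $\av{|\theta|^2}=2\gamma^*$, and $1+\gamma^*h<\cosh\sqrt{2\gamma^*h}$.
\end{remark}

\section{Numerical examples}\label{sec:eff}

\subsection{Efficiency in Black--Scholes markets}

Consider a nondegenerate Black--Scholes market with any number of assets. Let $\pi$ be the growth-optimal portfolio without short sales or borrowing, and let $V^M$ be its growth rate. Suppose that it holds at least two assets, and ignore those it does not hold. The first-order conditions for $\pi$ say that the remaining $S^i/X^*$ are martingales. If $g_i$ is the growth rate of asset $i$, then $|\theta_i|^2=2(V^M-g_i)$. Put $\bar g=\sum_i\pi_ig_i$ and $\underline g=\min_ig_i$. For $\kappa=0$, Theorems \ref{thm:A} and \ref{thm:B} give
\[
V(h;1)\ge\max\Big\{\bar g+\frac1h\log\big(1+(V^M-\bar g)h\big),\ \ \underline g+\frac1h\log\cosh\sqrt{2(V^M-\underline g)h}\Big\}.
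\]
Only growth rates enter this bound.

We measure efficiency by the fraction of $\gamma^*=V^M-\bar g$ that the relaxed investor retains. The table shows the guaranteed efficiency. The last row applies when the $g_i$ are equal.

\begin{center}
\begin{tabular}{l|ccccc}
$s=\gamma^*h$&$0.005$&$0.02$&$0.1$&$1$&$10$\\\hline
$\log(1+s)/s$&$99.75\%$&$99.01\%$&$95.31\%$&$69.31\%$&$23.98\%$\\
$\log\cosh(\sqrt{2s})/s$&$99.83\%$&$99.34\%$&$96.83\%$&$77.85\%$&$37.79\%$
\end{tabular}
\end{center}

For instance, if $\gamma^*=2\%$ per year, then one trade per year retains more than $99\%$ of it, for any number of assets and any correlations. The example with costs in \cite{CW} has $r=0.24$, $\kappa\approx0.003$ and $h=0.2$. There $(3\kappa/4)^{2/3}+r^2h<0.029$, so these parameters are covered by Theorem \ref{thm:B}.

\subsection{Comparison with scheduled trading}

In \cite{CW} the relaxed investor is compared with investors who trade at multiples of $h$ or at Poisson times. In that model all three lose an amount of order $h$. By \eqref{eq:A}, the relaxed investor loses at most the fraction $\gamma^*h/2$ of the excess growth rate whenever $X^*$ is generated and $\kappa=0$. The other two have no such guarantee.

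\begin{proposition}
There is an absolute constant $c_1>0$ with the following property. In the market \eqref{eq:atlas} with $\sigma^2h\le1$, let $K$ trade only at multiples of $h$, or only at the jump times of an independent Poisson process with intensity $1/h$. Then
\[
\gr(K;\Phi(S))\le\gamma^*\big(1-c_1\sqrt{\gamma^*h}\big).
\]
\end{proposition}

\begin{proof}
Let $p$ be the weight of the stock. The process $\log(X^*/X)$ has bounded volatility, nonnegative jumps and drift $\frac12\sigma^2(p-1_{\{Y<0\}})^2$. Let $E_j$ be the event that there is no trade in $(jh,(j+1)h)$, and that $Y$ is negative throughout the second quarter of this interval and positive throughout the fourth.

On $E_j$, the weight $p$ is a nondecreasing function of $Y$ during the interval. If $p^\circ$ is its value at $Y=0$, the integrated drift is at least
\[
\frac{\sigma^2}2\cdot\frac h4\big((1-p^\circ)^2+(p^\circ)^2\big)\ge\frac{\sigma^2h}{16}.
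\]
The law of $Y_t$ converges to the density $e^{-|y|}/2$, so $\mathbb P(|Y_{jh}|\le\sigma\sqrt h)\ge\sigma\sqrt h/2$ for large $j$. On this event, the process $Y_{(j+s)h}/(\sigma\sqrt h)$, $0\le s\le1$, starts in $[-1,1]$ and has unit volatility and drift bounded by $1/2$. By Girsanov's theorem, it has the required signs with probability bounded below by a positive absolute constant. Independently, the interval contains no trading date with probability at least $e^{-1}$. So $\mathbb P(E_j)$ is at least a constant times $\sigma\sqrt h$ for large $j$. Summing over $j$ and using $\E\Gamma_T/T\to\gamma^*=\sigma^2/4$ proves the claim.
\end{proof}

\end{document}
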